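\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Theory of Pair Collapse under Quadratic Readouts:\\
Beyond Hopf's Bound for Symmetric Bilinear Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic forms can determine a real vector at best up to sign. Hopf asked in
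1940 for the least number $N(d)$ of forms that do so on $\R^d$. The same
number is the least target dimension of a nonsingular symmetric bilinear map,
and the measurement number of generalized real phase retrieval. Hopf showed
that $2d-1$ forms suffice, and $2d-2$ when $d$ is even. To our knowledge
these bounds have not been improved in any dimension.

We prove that
\[
N(d)\;\le\;2d-\alpha(d-1)\qquad\text{for every } d\ge2,
\]
where $\alpha$ counts the ones in a binary expansion. The proof splits a pair
of inputs into a \emph{level} and a \emph{contrast}, and has three steps.
First, we find exactly which pairs collapse under an idealized readout with
few coordinates. Second, we construct a correction that reads the level of
such a pair in a coordinate that no change of contrast can reach. Third, a
first-order formula with a quadratic remainder shows that a small multiple of
the correction removes every collapse.

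Together with known topological lower bounds, this decides in every dimension
whether Hopf's bound is optimal: for $d\ge3$, it is if and only if $d=2^j+1$
or $d=2^j+2$ with $j\ge1$. It also gives $N(d)=2d-\Theta(\log d)$ for almost
all $d$. A separate argument gives $N(8)\le12$, and hence a smooth embedding
of $\RP^7$ in $\R^{11}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{quadratic readout} of a vector $x\in\R^d$ is a list
\[
Q(x)=\bigl(x^\top A_1x,\dots,x^\top A_Nx\bigr)
\]
with real symmetric matrices $A_r$. Two subjects need such a readout to
determine $x$ up to sign. In \emph{topology}, it gives an embedding of the
projective space $\RP^{d-1}$ in a sphere \cite{hopf1940,james1971}. In
\emph{phase retrieval}, it is a system of measurements from which every real
signal can be recovered \cite{bce2006,wangxu2019}. Both ask for the least
possible length $N(d)$.

Hopf \cite{hopf1940} obtained readouts by squaring real or complex
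polynomials:
\begin{equation}
\label{eq:hopf}
N(d)\;\le\;
\begin{cases}
2d-1,& d\text{ odd},\\
2d-2,& d\text{ even}.
\end{cases}
\end{equation}
Equality is known when $d=2^j+1$ or $d=2^j+2$. The general lower bounds have
the form $2d-O(\log d)$, and leave open whether \eqref{eq:hopf} is always
exact. Logarithmic savings have long been available for bilinear maps that
need not be symmetric, and for Hermitian forms on complex vectors
\cite{milgram1967,hmw2013}. Those constructions do not give real quadratic
readouts.

We show that the real quadratic case has logarithmic savings too. Our
approach has a parallel in Khemais's study of interventions in neural networks
\cite{khemais2026}. There, the collapse of two inputs onto one output is
characterized through their mean and their difference, and an intervention
that responds to a component's absolute level is shown to escape the control
of one that responds to its contrast. A similar dissociation appears in our
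construction. For a pair $(x,y)$, call $\ell=\frac12(x+y)$ its level
and $c=x-y$ its contrast. The argument runs as follows.

\paragraph{Pair collapse (Section~\ref{sec:collapse}).} We represent inputs as
polynomials with quaternion coefficients and define an idealized symmetric
bilinear map $H$, which already has the logarithmic saving. A pair with
$\ell\ne0$ collapses under $H$ exactly when $c$ is a real multiple of
$\qi\ell$.

\paragraph{Level--contrast dissociation (Section~\ref{sec:dissociation}).} If
the level vanishes to order $m$ at the origin, then the polynomial part of
$H(\ell,w)$ vanishes to order at least $m$ for every $w$. We define a
correction $K$ that writes the first nonzero coefficient of the level into
degree $m-1$. This requires at most three new coordinates.

\paragraph{Interaction (Section~\ref{sec:interaction}).} Adding $\varepsilon K$
to $H$ disturbs the equations that characterized collapse. We compute the
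disturbance to first order and bound the remainder. For small
$\varepsilon>0$, the sum $H+\varepsilon K$ collapses no pair other than
$y=\pm x$, which proves
\[
N(d)\le 2d-\alpha(d-1).
\]

\medskip
Section~\ref{sec:examples} compares the bounds in small dimensions and saves
one more form when $d=2^j+4$, $j\ge2$. Section~\ref{sec:discussion} states the
limits of the results. In particular, we do not determine $N(d)$ exactly in
general.

\section{Related Work}
\label{sec:related}

\paragraph{Bilinear maps and projective spaces.} James \cite{james1971}
surveys the theory that grew out of Hopf's question. Milgram
\cite{milgram1967} constructed nonsingular bilinear maps whose saving is
governed by binary digit sums. These are not symmetric, and they yield
immersions of real projective spaces. Mahowald and Milgram
\cite{mahowaldmilgram1968} obtained embeddings with savings of the same order
by geometric constructions. An embedding need not come from quadratic forms,
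so such results give no upper bound on $N(d)$. Nonembedding and nonimmersion
theorems do give lower bounds, and Section~\ref{sec:problem} states those we
use.

\paragraph{Phase retrieval.} Exactly $2d-1$ forms are needed when every $A_r$
has rank one \cite{bce2006}. Wang and Xu \cite{wangxu2019} study the problem
for arbitrary symmetric matrices. They give the upper bounds \eqref{eq:hopf},
lower bounds $2d-O(\log d)$, and the two families of exact values above.
Heinosaari, Mazzarella and Wolf \cite{hmw2013} use Milgram's maps to recover
vectors in $\CC^n$ up to a phase from $4n-\alpha(n-1)+O(1)$ Hermitian forms.
This is the closest earlier construction. The existence of a system with the
size and the collapse set of our $H$ is their result. We give our own version
and proof because we need the structure of its coefficients. Our proof reads
moduli of polynomials on rays, an idea familiar from phase retrieval for
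holomorphic functions \cite{jaming2014}.

\paragraph{Levels, contrasts and interactions.} Khemais \cite{khemais2026}
treats a linear readout of an additive model and does not consider quadratic
measurements. We share with that paper the separation of level-reading from
contrast-reading terms, and take from it the plan of combining an exact collapse criterion
with a first-order interaction formula. None of its theorems is needed as a
lemma. The polarization identity \eqref{eq:polar} is classical. So is the
geometric picture behind our perturbation, in which a circle bundle is placed
inside the normal bundle of its base.

\paragraph{The contribution.} What we add is (i) a quadratic correction that
converts the Hermitian system into a real symmetric one at a cost of at most
three coordinates (Theorems~\ref{thm:dissociation} and~\ref{thm:main});
(ii) the list of all dimensions in which \eqref{eq:hopf} is optimal
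(Corollary~\ref{cor:sharp}); and (iii) the order of $2d-N(d)$ for almost all
$d$ (Corollary~\ref{cor:order}).

\section{Problem Formulation}
\label{sec:problem}

Let $V$ be a real vector space of dimension $d$. Every quadratic readout
$Q:V\to\R^N$ has the form $Q(x)=B(x,x)$ for a unique symmetric bilinear map
$B$. In terms of the level and contrast of a pair,
\begin{equation}
\label{eq:polar}
Q(x)-Q(y)=2B(\ell,c).
\end{equation}

\begin{definition}[Collapse and nonsingularity]
The pair $(x,y)$ \emph{collapses} if $Q(x)=Q(y)$. The map $B$ is
\emph{nonsingular} if $B(\ell,c)=0$ implies $\ell=0$ or $c=0$. We write $N(d)$
for the least $N$ admitting a nonsingular symmetric bilinear map
$\R^d\times\R^d\to\R^N$.
\end{definition}

By \eqref{eq:polar}, $B$ is nonsingular if and only if the only collapsing
pairs are those with $y=\pm x$.

\begin{remark}[Rank-one readouts]
If $Q_r(x)=\langle a_r,x\rangle^2$, a pair collapses exactly when there is a
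set $S$ of indices with $\langle a_r,\ell\rangle=0$ on $S$ and
$\langle a_r,c\rangle=0$ off $S$. This is the criterion behind the complement
property of \cite{bce2006}. It has the same shape as the criterion of
\cite{khemais2026}, which asks that the mean contribution of an ablated set
and the contrast outside that set both vanish. When $N\le2d-2$, splitting the
indices into two sets of size at most $d-1$ gives a nontrivial collapse. Any
saving therefore requires forms of higher rank.
\end{remark}

\begin{lemma}[Hopf \cite{hopf1940}]
\label{lem:embed}
For $d\ge3$, the space $\RP^{d-1}$ embeds smoothly in $\R^{N(d)-1}$.
\end{lemma}

\begin{proof}
Let $B$ be nonsingular and send $[x]$ to $Q(x)/\|Q(x)\|\in S^{N-1}$. If
$Q(x)=\lambda^2Q(y)$, then $x=\pm\lambda y$, so the map is injective. If its
differential vanishes on $v$, then $B(x,v)=\lambda B(x,x)$ for some $\lambda$,
so $v=\lambda x$. The map is thus an embedding. It omits a point because
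$\RP^{d-1}$ is not a sphere, and we project stereographically from that point.
\end{proof}

\paragraph{Cited lower bounds.} We use three published facts. They enter only
Corollaries~\ref{cor:sharp} and~\ref{cor:order}. Embeddings and immersions are
smooth, and $j,m\ge1$.
\begin{enumerate}
\item[(T1)] If $n=2^j$, then $\RP^n$ does not embed in $\R^{2n-1}$
\cite[\S11]{milnorstasheff}.
\item[(T2)] If $n=2^j+1$, then $\RP^n$ does not embed in $\R^{2n-2}$
\cite{hantzsche1938,mahowald1962,levine1963}.
\item[(T3)] $\RP^{2(m+\alpha(m)-1)}$ does not immerse in $\R^{4m-2\alpha(m)}$
\cite{davis1984}.
\end{enumerate}

\section{Quaternionic Polynomial Model}
\label{sec:model}

\subsection{Two Symmetric Pairings}

Let $\HH$ be the quaternions, with basis $1,\qi,\qj,\qk$. From now on angle
brackets denote real spans. We identify $\CC$ with $\langle1,\qi\rangle$ and
write $\HH_0=\langle\qi,\qj,\qk\rangle$. For $e\in\{\qi,\qj\}$, define
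\[
\beta_e(p,q):=\tfrac12\bigl(\bar p\,e\,q+\bar q\,e\,p\bigr),
\qquad p,q\in\HH .
\]
This pairing is symmetric and real bilinear. The conjugate of $\bar peq$ is
$-\bar qep$, so $\beta_e(p,q)$ is the component of $\bar peq$ in $\HH_0$.

\begin{lemma}[Pointwise identities]
\label{lem:pointwise}
Let $p\in\HH$ be nonzero.
\begin{enumerate}
\item[(a)] $\beta_\qi(p,q)=0$ if and only if $q\in\R\,\qi p$.
\item[(b)] $\beta_\qj(p,\qi p)=-\bar p\,\qk\,p\ne0$. If $p\in\CC$, this element
lies in $\langle\qj,\qk\rangle$.
\item[(c)] $\beta_\qi$ maps $\langle1,\qj\rangle\times\langle1,\qj\rangle$ into
$\langle\qi,\qk\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $\bar p\,\qi q$ equals a real number $\lambda$ exactly when
$q=-\lambda\,\qi p/|p|^2$. For (b), use $\qj\qi=-\qk$ and
$\bar p\,\qk p\in\HH_0$. When $p\in\CC$, we have $\bar p\,\qk p=\bar p^{\,2}\qk$.
For (c), if $p,q\in\langle1,\qj\rangle$, then $\bar p\,\qi q=\qi pq$ and
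$pq\in\langle1,\qj\rangle$.
\end{proof}

\subsection{The Idealized Readout}

Fix an integer $g\ge0$. Let $P$ be the real vector space of polynomials
\[
x(t)=\sum_{m=0}^g x_mt^m,\qquad x_m\in\HH,
\]
in a real variable $t$, with the Euclidean norm on coefficients. Left
multiplication by $\qi$ is an isometry of $P$. The first block of the readout
is the polynomial
\begin{equation}
\label{eq:H0}
H_0(\ell,c)(t):=\beta_\qi\bigl(\ell(t),c(t)\bigr)
=\sum_{a,b=0}^g\beta_\qi(\ell_a,c_b)\,t^{a+b}.
\end{equation}
It has $3(2g+1)$ real coordinates.

For the second block, write each $x\in P$ as $x=x^{(1)}+x^{(2)}\qj$ with
complex polynomials $x^{(1)},x^{(2)}$. These can be evaluated at any
$z\in\CC$. Put
\[
\omega_z(\ell,c):=\re\sum_{\nu=1}^2\overline{\ell^{(\nu)}(z)}\,c^{(\nu)}(z).
\]
For each $L\in\{1,2,4,\dots\}$ with $L\le g$, let $\zeta_L=e^{\qi\pi/(2L)}$,
and define the real symmetric bilinear forms
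\begin{equation}
\label{eq:moments}
H_{L,a}(\ell,c):=\int_0^1\omega_{r\zeta_L}(\ell,c)\,r^a\,dr,
\qquad 0\le a<\lfloor g/L\rfloor .
\end{equation}
There are $\sum_{s\ge0}\lfloor g/2^s\rfloor=2g-\alpha(g)$ of them, since a
binary digit $2^b$ of $g$ contributes $2^{b+1}-1$ to the sum. The
\emph{idealized readout} $H$ consists of $H_0$ and all the $H_{L,a}$. It has
\begin{equation}
\label{eq:count}
8g+3-\alpha(g)
\end{equation}
real coordinates.

\subsection{Input and Output Spaces}
\label{sec:spaces}

Given $d\ge2$, take $g=\lfloor(d-1)/4\rfloor$. We restrict the first two input
coefficients, and allow an output coefficient in degree $-1$:
\[
V:=\{x\in P:\ x_m\in U_m\text{ for }0\le m\le g\},
\qquad
Y:=\bigoplus_{m=-1}^{2g}W_m\,t^m\ \oplus\ \R^{2g-\alpha(g)}.
\]
Here $U_m=\HH$ for $m\ge2$ and $W_m=\HH_0$ for $m\ge1$. The remaining spaces
are given in Table~\ref{tab:spaces}.

\begin{table}[htbp]
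\centering
\begin{tabular}{ccccccc}
\toprule
$d$ & $U_0$ & $U_1$ & $W_{-1}$ & $W_0$ & $\dim Y$ & $\alpha(d-1)$\\
\midrule
$4g+4$ & $\HH$ & $\HH$ & $\HH_0$ & $\HH_0$ & $8g+6-\alpha(g)$ & $\alpha(g)+2$\\
$4g+3$ & $\langle1,\qi,\qj\rangle$ & $\HH$ & $\langle\qj,\qk\rangle$ & $\HH_0$
 & $8g+5-\alpha(g)$ & $\alpha(g)+1$\\
$4g+2$ & $\langle1,\qj\rangle$ & $\HH$ & $0$ & $\HH_0$
 & $8g+3-\alpha(g)$ & $\alpha(g)+1$\\
$4g+1$ & $\langle1,\qj\rangle$ & $\langle1,\qi,\qj\rangle$ & $0$
 & $\langle\qi,\qk\rangle$ & $8g+2-\alpha(g)$ & $\alpha(g)$\\
\bottomrule
\end{tabular}
\caption{The four residue classes of $d$. The space $U_1$ is not used when
$g=0$. In the last row $g\ge1$, because $d\ge2$.}
\label{tab:spaces}
\end{table}

In every row,
\begin{equation}
\label{eq:dims}
\dim V=d,\qquad \dim Y=2d-\alpha(d-1).
\end{equation}
The map $H$ sends $V\times V$ into $Y$. This needs checking only for the
constant coefficient in the last row, where it is
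Lemma~\ref{lem:pointwise}(c). We will also evaluate maps on all of $P\times P$.
Their values then lie in the Euclidean space $\widetilde Y\supseteq Y$
obtained by taking every $W_m$ to be $\HH_0$.

\section{Pair Collapse}
\label{sec:collapse}

We now determine the zeros of $H$. The first block makes the contrast a
rational multiple of $\qi\ell$. The moments then force the multiplier to be a
function of $z^2$, of $z^4$, and so on, until it is constant. The degree of a
rational function is the larger of the degrees of its numerator and
denominator in lowest terms, and constants have degree zero.

\begin{lemma}[Rational multiplier]
\label{lem:ratio}
Let $\ell,c\in P$ with $\ell\ne0$ and $H_0(\ell,c)=0$. There is a rational
function $\rho$ with real coefficients and degree at most $g$ such that
\[
c^{(\nu)}=\qi\,\rho\,\ell^{(\nu)},\qquad \nu=1,2 .
\]
\end{lemma}

\begin{proof}
Choose $\mu$ with $\ell^{(\mu)}\ne0$, and set
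$\rho=c^{(\mu)}/(\qi\ell^{(\mu)})$. Its degree is at most $g$. At each real $t$
with $\ell^{(\mu)}(t)\ne0$, Lemma~\ref{lem:pointwise}(a) gives
$c(t)=\lambda_t\,\qi\ell(t)$ with $\lambda_t\in\R$. Comparing the components
indexed by $\mu$ shows that $\lambda_t=\rho(t)$. Thus $\rho$ is real at
infinitely many real points, so it has real coefficients. Both stated
identities hold at infinitely many points, and hence identically.
\end{proof}

\begin{lemma}[Doubling step]
\label{lem:doubling}
In the setting of Lemma~\ref{lem:ratio}, let $L\le g$ be a power of two.
Suppose that $\rho\in\R(z^L)$ and that $H_{L,a}(\ell,c)=0$ for
$0\le a<\lfloor g/L\rfloor$. Then $\rho\in\R(z^{2L})$.
\end{lemma}

\begin{proof}
Put $D=\lfloor g/L\rfloor$ and write $\rho(z)=R(z^L)$. Since
$L\deg R=\deg\rho\le g$, we have $R=p/q$ with real polynomials of degree at
most $D$. The odd part of $p(u)q(-u)$ has degree at most $2D-1$. Hence there
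is a real polynomial $h$ of degree at most $D-1$ such that
\[
\im\bigl(p(\qi y)\,q(-\qi y)\bigr)=y\,h(y^2)\qquad(y\in\R).
\]
Now $(r\zeta_L)^L=\qi r^L$. For all but finitely many $r\in(0,1)$, it follows
that
\begin{equation}
\label{eq:sign}
\omega_{r\zeta_L}(\ell,c)
=-\im\rho(r\zeta_L)\sum_{\nu}\bigl|\ell^{(\nu)}(r\zeta_L)\bigr|^2
=-h(r^{2L})\cdot
\frac{r^L\sum_{\nu}|\ell^{(\nu)}(r\zeta_L)|^2}{|q(\qi r^L)|^2},
\end{equation}
and that the last fraction is strictly positive.

Suppose $h\ne0$. Since $r\mapsto r^{2L}$ is injective on $(0,1)$, the function
$h(r^{2L})$ changes sign there at most $D-1$ times. Let $\varphi(r)$ be the
product of $r-r_0$ over these sign changes $r_0$, with the empty product equal
to $1$. By \eqref{eq:sign}, the continuous function
$\varphi(r)\,\omega_{r\zeta_L}(\ell,c)$ has one strict sign outside a finite
set, so its integral over $[0,1]$ is nonzero. But $\deg\varphi\le D-1$, so
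this integral is a linear combination of the numbers $H_{L,a}(\ell,c)$, all of
which vanish. This is a contradiction.

Therefore $h=0$, which means that $p(u)q(-u)$ is even. Then
\[
R(u)=\frac{p(u)q(-u)}{q(u)q(-u)}
\]
is a quotient of even real polynomials, so $\rho\in\R(z^{2L})$.
\end{proof}

\begin{theorem}[Pair collapse]
\label{thm:collapse}
Let $\ell,c\in P$ with $\ell\ne0$. Then $H(\ell,c)=0$ if and only if
$c\in\R\,\qi\ell$.
\end{theorem}

\begin{proof}
($\Leftarrow$) Lemma~\ref{lem:pointwise}(a) gives $H_0(\ell,\qi\ell)=0$. Also
$\omega_z(\ell,\qi\ell)=0$ for every $z$, since it is the real part of a purely
imaginary number.

($\Rightarrow$) Take $\rho\in\R(z)$ from Lemma~\ref{lem:ratio}. Apply
Lemma~\ref{lem:doubling} for $L=1,2,4,\dots$ as long as $L\le g$. We obtain
$\rho\in\R(z^{L'})$ for some $L'>g$. A nonconstant element of this field has
degree at least $L'$, so $\rho$ is a real constant.
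\end{proof}

\subsection{A robust form}

Once $H$ is perturbed, its coordinates no longer vanish exactly at a collapse.
We therefore need a quantitative version of the criterion.

\begin{corollary}[Robust collapse]
\label{cor:robust}
There is $\kappa>0$, depending only on $g$, such that
\[
\|H(\ell,w)\|\ge\kappa\|w\|
\]
for all $\ell,w\in P$ with $\|\ell\|=1$ and $w\perp\qi\ell$.
\end{corollary}

\begin{proof}
The pairs of unit vectors $(\ell,w)$ with $w\perp\qi\ell$ form a compact set.
By Theorem~\ref{thm:collapse}, the continuous function $\|H(\ell,w)\|$ is
positive on it. Take $\kappa$ to be its minimum and use linearity in $w$.
\end{proof}

\section{Level--Contrast Dissociation}
\label{sec:dissociation}

In every pair that $H$ fails to separate, the contrast is determined up to
scale by the level. A bilinear form evaluated on such a pair is therefore a
quadratic function of the level alone. We choose one whose value cannot be
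imitated by changing the contrast.

\begin{definition}[Level correction]
\label{def:K}
For $0\le m\le g$, let $T_m:\HH_0\to W_{m-1}$ be the identity, with the
following exceptions.
\begin{enumerate}
\item[(i)] If $d=4g+3$, then $T_0$ is the orthogonal projection onto
$\langle\qj,\qk\rangle$.
\item[(ii)] If $d=4g+2$ or $d=4g+1$, then $T_0=0$.
\item[(iii)] If $d=4g+1$, then $T_1$ is the linear map with $\qi\mapsto0$,
$\qj\mapsto\qi$ and $\qk\mapsto\qk$.
\end{enumerate}
The \emph{level correction} is the symmetric bilinear map
$K:P\times P\to Y$ given by
\[
K(\ell,c):=\sum_{m=0}^gT_m\bigl(\beta_\qj(\ell_m,c_m)\bigr)\,t^{m-1},
\]
with zero component in $\R^{2g-\alpha(g)}$.
\end{definition}

\begin{lemma}[Every admissible level is detected]
\label{lem:detect}
If $0\le m\le g$ and $p\in U_m\cap\qi U_m$ is nonzero, then
$T_m(\beta_\qj(p,\qi p))\ne0$.
\end{lemma}

\begin{proof}
If $U_m=\HH$, then $T_m$ is the identity and Lemma~\ref{lem:pointwise}(b)
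applies. If $U_m=\langle1,\qi,\qj\rangle$, then $U_m\cap\qi U_m=\CC$. By the
same lemma, $\beta_\qj(p,\qi p)$ is a nonzero element of
$\langle\qj,\qk\rangle$, and the maps in (i) and (iii) are injective on that
plane. If $U_m=\langle1,\qj\rangle$, then $U_m\cap\qi U_m=0$ and there is
nothing to prove.
\end{proof}

\begin{theorem}[Level--contrast dissociation]
\label{thm:dissociation}
For every nonzero $\ell\in V\cap\qi V$,
\[
K(\ell,\qi\ell)\ \notin\ \{H(\ell,w):w\in P\}.
\]
\end{theorem}

\begin{proof}
Let $m$ be the least index with $\ell_m\ne0$, and compare the coefficients of
$t^{m-1}$. By \eqref{eq:H0}, every term of $H_0(\ell,w)$ has degree at least
$m$, so this coefficient of $H(\ell,w)$ is zero for all $w$. The same
coefficient of $K(\ell,\qi\ell)$ is $T_m(\beta_\qj(\ell_m,\qi\ell_m))$. It is
nonzero by Lemma~\ref{lem:detect}, because $\ell_m\in U_m\cap\qi U_m$.
\end{proof}

\begin{remark}[Why the correction is cheap]
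The four real coordinates of $\ell_m$ are detected by the three coordinates of
$\bar\ell_m\qk\ell_m$. Each earlier vanishing coefficient of the level puts
exactly three output coordinates out of reach of the contrast. The correction
for one coefficient can therefore occupy the space freed by the previous one,
and only $\ell_0$ can require new space.
\end{remark}

\section{Interaction Theorem}
\label{sec:interaction}

The maps $H$ and $K$ share coordinates, so their sum could have zeros at which
neither vanishes. To control this interaction, set
\[
B_\varepsilon:=H+\varepsilon K:\ V\times V\to Y .
\]
Let $\|K\|$ be the maximum of $\|K(\ell,c)\|$ over unit vectors of $P$.

\begin{proposition}[First-order formula]
\label{prop:firstorder}
Let $\varepsilon>0$, and let $\ell,c\in V$ be unit vectors with
$B_\varepsilon(\ell,c)=0$. Write $c=\lambda\,\qi\ell+w$ with $\lambda\in\R$,
$w\in P$ and $w\perp\qi\ell$. Then $\|w\|\le\varepsilon\|K\|/\kappa$, and
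\begin{equation}
\label{eq:firstorder}
H(\ell,w)+\varepsilon\lambda\,K(\ell,\qi\ell)=E,
\qquad
\|E\|\le\varepsilon^2\|K\|^2/\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Since $H(\ell,\qi\ell)=0$, we have
$H(\ell,w)=H(\ell,c)=-\varepsilon K(\ell,c)$. Corollary~\ref{cor:robust} gives
the bound on $w$. Expanding
$K(\ell,c)=\lambda K(\ell,\qi\ell)+K(\ell,w)$ gives \eqref{eq:firstorder} with
$E=-\varepsilon K(\ell,w)$, and $\|E\|\le\varepsilon\|K\|\|w\|$.
\end{proof}

\begin{theorem}[Main bound]
\label{thm:main}
For every $d\ge2$, the symmetric bilinear map $B_\varepsilon$ is nonsingular
for all sufficiently small $\varepsilon>0$. Consequently
\[
N(d)\le2d-\alpha(d-1).
\]
\end{theorem}

\begin{proof}
Otherwise there are positive numbers $\varepsilon_n\to0$ and unit vectors
$\ell^n,c^n\in V$ with $B_{\varepsilon_n}(\ell^n,c^n)=0$, where the
superscript indexes the sequence. Write $c^n=\lambda_n\qi\ell^n+w^n$ as in
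Proposition~\ref{prop:firstorder}. The vectors $w^n/\varepsilon_n$ are
bounded, and $\lambda_n^2=1-\|w^n\|^2\to1$. Passing to a subsequence, we may
assume that
\[
\ell^n\to\ell,\qquad w^n/\varepsilon_n\to u\in P,\qquad
\lambda_n\to\lambda\in\{1,-1\}.
\]
Then $\ell$ is a unit vector of $V$, and $\lambda\,\qi\ell=\lim c^n$ also lies
in $V$. Hence $\ell\in V\cap\qi V$. Dividing \eqref{eq:firstorder} by
$\varepsilon_n$ and taking the limit gives
\[
H(\ell,u)+\lambda K(\ell,\qi\ell)=0 .
\]
Thus $K(\ell,\qi\ell)=H(\ell,-\lambda u)$, contrary to
Theorem~\ref{thm:dissociation}. The bound on $N(d)$ follows from
\eqref{eq:dims}.
\end{proof}

\begin{corollary}[When Hopf's bound is optimal]
\label{cor:sharp}
For $d\ge3$, equality holds in \eqref{eq:hopf} if and only if $d=2^j+1$ or
$d=2^j+2$ for some $j\ge1$.
\end{corollary}

\begin{proof}
($\Leftarrow$) Lemma~\ref{lem:embed} and (T1) give $N(d)\ge2d-1$ when
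$d=2^j+1$. Lemma~\ref{lem:embed} and (T2) give $N(d)\ge2d-2$ when $d=2^j+2$.

($\Rightarrow$) If $d$ is odd and $d-1$ is not a power of two, then
$\alpha(d-1)\ge2$, and Theorem~\ref{thm:main} gives $N(d)\le2d-2$. If $d$ is
even and $d-2$ is not a power of two, then $\alpha(d-1)=\alpha(d-2)+1\ge3$,
and the theorem gives $N(d)\le2d-3$.
\end{proof}

\begin{corollary}[Order of the saving]
\label{cor:order}
For every $d\ge3$,
\[
\alpha(d-1)\ \le\ 2d-N(d)\ \le\ 6\log_2d .
\]
In particular $N(d)=2d-\Theta(\log d)$ along the powers of two, and on a set
of integers of natural density one.
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:main}. The second is a known
consequence of (T3), which we derive for completeness. Put $n=d-1$,
$s=\lfloor\log_2n\rfloor$ and $m=\lfloor n/2\rfloor-s+1$. Then $1\le m<2^s$,
so $\alpha(m)\le s$ and $2(m+\alpha(m)-1)\le n$. Restricting the embedding of
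Lemma~\ref{lem:embed} to a projective subspace and applying (T3) gives
\[
N(d)-1>4m-2\alpha(m)\ge2d-6s .
\]
Finally $\alpha(2^j-1)=j$, and the law of large numbers for binary digits
shows that $\alpha(d-1)\ge\frac13\log_2d$ on a set of density one.
\end{proof}

The saving persists if the measurements are required to be positive, as they
are in the tomography of real pure states.

\begin{corollary}[Positive measurements]
For $d\ge5$ and $N=2d-\alpha(d-1)$, there are positive definite matrices
$A_1,\dots,A_N$ with sum $I_d$ such that the numbers $x^\top A_rx$ determine
every $x\in\R^d$ up to sign.
\end{corollary}

\begin{proof}
Here $g\ge1$, so $H_{1,0}$ is a coordinate of $B_\varepsilon$. It is positive
definite by \eqref{eq:moments}. Add a large multiple of it to every other
coordinate. All coordinates become positive definite and their span is
unchanged. Now choose a basis of $V$ that is orthonormal for their sum.
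\end{proof}

\section{Illustrative Dimensions}
\label{sec:examples}

Theorem~\ref{thm:main} first improves on \eqref{eq:hopf} at $d=7$. In some
dimensions one further form can be saved, by arranging that collapses occur in
three-dimensional families if they occur at all.

\begin{proposition}[Saving by symmetry]
\label{prop:symmetry}
For every $n\ge2$, we have $N(4n)\le8n-4$.
\end{proposition}

\begin{proof}
Work on column vectors in $\HH^n$, with $*$ denoting conjugate transpose. Let
$\mathcal M$ be the real vector space of tuples consisting of $2n$
skew-Hermitian matrices $S_a$ and $2n-4$ Hermitian matrices $A_b$. Such a
tuple defines a real bilinear map, whose coordinates are the $\HH_0$-components
of $\ell^*S_ac$ and the real parts of $\ell^*A_bc$. Conjugation shows that
this map is symmetric. It has $6n+(2n-4)=8n-4$ real coordinates.

Let $I\subseteq\mathcal M\times\RP^{4n-1}\times\RP^{4n-1}$ be the semialgebraic
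set of triples $(M,[\ell],[c])$ at which all these coordinates vanish. We bound
its dimension over two sets of pairs.

Suppose first that $c\notin\ell\,\HH$. There is an invertible quaternionic
matrix $G$ with $G\ell=e_1$ and $Gc=e_2$. Writing $S_a=G^*S_a'G$ turns
$\ell^*S_ac$ into the $(1,2)$ entry of $S_a'$, which is an arbitrary
quaternion. The same holds for $A_b$. So the $8n-4$ linear conditions on $M$
are independent. These pairs form a set of dimension $8n-2$, and the part of
$I$ above them has dimension at most $\dim\mathcal M+2$.

Suppose next that $c=\ell q$ with $q\ne0$. These pairs form a set of dimension
$(4n-1)+3$. The element $s_a=\ell^*S_a\ell$ ranges over all of $\HH_0$ as
$S_a$ varies. The condition on $S_a$ says that $s_aq$ is real, that is,
$s_a\in\R\bar q$. It has codimension at least two, so the conditions on $M$
have codimension at least $4n$. This part of $I$ also has dimension at most
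$\dim\mathcal M+2$.

For a unit quaternion $v$, replacing $(\ell,c)$ by $(\ell v,cv)$ replaces each
of the quaternions $\ell^*S_ac$ and $\ell^*A_bc$, say $w$, by $\bar vwv$. This
preserves the equations. The orbit $\{[\ell v]\}$ is a copy of $\RP^3$, so
every nonempty fiber of $I\to\mathcal M$ has dimension at least three. By the
fiber dimension theorem for semialgebraic maps \cite{bcr1998}, the image of
$I$ has dimension at most $\dim\mathcal M-1$. Any tuple outside that image
defines a nonsingular map.
\end{proof}

This is stronger than Theorem~\ref{thm:main} exactly when $n-1$ is a power of
two. For $n=2$, Lemma~\ref{lem:embed} gives a smooth embedding
\[
\RP^7\subset\R^{11}.
\]
Rees \cite{rees1971} obtained a piecewise linear embedding in this dimension.
We know of no earlier smooth one. Table~\ref{tab:values} collects some values.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{lcccccccccccccc}
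\toprule
$d$ & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12 & 13 & 14 & 15 & 16 & 32 & 1024\\
\midrule
Hopf & 9 & 10 & 13 & 14 & 17 & 18 & 21 & 22 & 25 & 26 & 29 & 30 & 62 & 2046\\
This paper & 9 & 10 & 12 & 12 & 17 & 18 & 20 & 20 & 24 & 25 & 27 & 28 & 59 & 2038\\
\bottomrule
\end{tabular}
\caption{Upper bounds on $N(d)$. The new entries for $d=8$ and $d=12$ come from
Proposition~\ref{prop:symmetry}, and the others from Theorem~\ref{thm:main}.
Wherever the two rows agree, the value is exact.}
\label{tab:values}
\end{table}

\section{Discussion}
\label{sec:discussion}

\paragraph{What is proved.} Theorem~\ref{thm:main} holds in every dimension
$d\ge2$, and its proof uses no algebraic topology. The maps $H$ and $K$ are
explicit. The admissible range of $\varepsilon$ comes from compactness, and we
give no estimate for it or for the conditioning of the resulting measurements.
The lower bounds on $N(d)$ in Corollaries~\ref{cor:sharp} and~\ref{cor:order}
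are earlier work. The new upper bound is what turns them into a complete list
of the optimal cases of \eqref{eq:hopf}, and into the order of the saving for
almost all $d$.

\paragraph{What is left open.} We have not found the exact value of $N(d)$
outside the two classical families. Proposition~\ref{prop:symmetry} shows that
$2d-\alpha(d-1)$ is not always the answer. The constants in
Corollary~\ref{cor:order} do not match, and its two sides have different
orders when $d-1$ has few binary ones. It is also natural to ask whether
$N(d)$ stays within an additive constant of the embedding dimension of
$\RP^{d-1}$, and whether the saving survives when each $A_r$ must be an
orthogonal projection.

\section{Conclusion}
\label{sec:conclusion}

For $d\ge3$, squaring a polynomial is an optimal quadratic readout only in the
dimensions $2^j+1$ and $2^j+2$. In almost every dimension it uses a
logarithmic number of forms more than necessary. The shorter readouts are
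obtained by first allowing a family of collapses that can be described
exactly, and then reading the level of each collapsing pair in a coordinate
that its contrast cannot affect.

\end{document}
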